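\documentclass[12pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[a4paper,includefoot,margin=2.2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title[A short proof of long-time stability under white noise]
{A short proof of long-time stability under small white noise
for systems with a local Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small
\begin{quote}
\noindent{\bf Mathematics Subject Classification:} 93E15, 34D10, 60H10
\end{quote}
\begin{quote}
\noindent{\bf Abstract.}
A non-autonomous system is perturbed by white noise of small intensity $\mu$.
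Near the equilibrium, the noise matrix is bounded and the unperturbed system has
a Lyapunov function $V$ of quadratic type with $dV/dt\leq-\gamma V$, $\gamma>0$.
Sultanov proved that the equilibrium is then stable in probability for times up
to any fixed power of $1/\mu$, using a recursive sequence of stochastic Lyapunov
functions. We derive this theorem from one inequality: near the equilibrium, the
generator applied to $e^{V/\mu}$ is bounded above by a constant independent of
$\mu\leq 1$. No recursion and no choice of auxiliary coefficients are involved.
A variant covers all times $T(\mu)\geq 1$ with $\mu^2\ln T(\mu)\to0$, and this
range cannot be enlarged under the same assumptions.
\medskip

\noindent{\bf Keywords:} Lyapunov function, persistent perturbation, stability in
probability, exit time
\end{quote}}

\section{Problem statement}

We start from a deterministic system
\begin{equation}\label{ODE}
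  \frac{d\x}{dt}=\mathbf f(\x,t),\qquad \x\in\mathbb R^n,\quad t\geq 0,
  \qquad \mathbf f(0,t)\equiv 0.
\end{equation}
Our information about its equilibrium $\x=0$ is local. There is a function
$V\in\mathcal C^{2,1}(\mathbb R^n\times\mathbb R)$ such that, in a cylinder
$\mathcal D=\{|\x|\leq r_0,\ t\geq0\}$,
\begin{equation}\label{LF}
\begin{gathered}
  |\x|^2\leq V\leq A|\x|^2,\qquad |\partial_{\x}V|^2\leq B|\x|^2,\qquad
  |\partial_{i}\partial_{j}V|\leq C,\\
  \dot V:=\partial_tV+\sum_{k=1}^n f_k\,\partial_{k}V\leq-\gamma V.
\end{gathered}
\end{equation}
Here $\partial_i=\partial/\partial x_i$, and $A,B,C,\gamma,r_0$ are positive
constants.

Adding white noise of intensity $\mu>0$ gives the It\^o equation
\begin{equation}\label{SDE}
  d\y(t)=\mathbf f(\y,t)\,dt+\mu\,G(\y,t)\,d\mathbf w(t),\qquad \y(0)=\y_0,
\end{equation}
with a Wiener process $\mathbf w$ in $\mathbb R^m$, a non-random $n\times m$
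matrix $G$, and a non-random initial point $\y_0$. Throughout the paper
$\mathbf f$ and $G$ are continuous, and in the space variable they are Lipschitz
and of at most linear growth, uniformly in $t$. Equation \eqref{SDE} therefore has
a unique continuous solution for all $t\geq0$, see \cite[\S5.2]{Oksendal}. The
matrix $G$ may be degenerate, and it need not vanish at the equilibrium.

We use the notion of stability from \cite{Sultanov}, in which the time horizon
may depend on $\mu$.

\begin{Def}
Let $\mathcal P$ be a set of matrices. We call the equilibrium of \eqref{ODE}
strongly stable in probability on $[0;T(\mu)]$, uniformly for $G\in\mathcal P$,
if to any $\varepsilon,\nu>0$ there correspond $\delta,\Delta>0$ such that
\[
  \PP\Big(\sup_{0\leq t\leq T(\mu)}|\y(t)|\geq\varepsilon\Big)\leq\nu
  \qquad\text{whenever}\quad |\y_0|<\delta,\quad 0<\mu<\Delta,\quad G\in\mathcal P.
\]
\end{Def}

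Persistent noise generally rules out $T=\infty$, so the question is how fast
$T(\mu)$ may grow as $\mu\to0$. For bounded $G$, Hapaev \cite[Ch.~9]{Hapaev}
reached the scale $\mu^{-2}$ without requiring $\gamma>0$. Sultanov
\cite[Theorem~1]{Sultanov} showed that for $\gamma>0$ every power of $1/\mu$ is
admissible, and applied a result of this type to autoresonance in
\cite{Sultanov17}. The proof in \cite{Sultanov} builds the functions
\[
  V_1=V+\mathrm{const}\cdot\mu^2(T-t),\qquad
  V_k=V^k+\mu^2a_{k-1}V_{k-1},\quad k=2,\dots,N.
\]
Each $a_{k-1}$ is chosen so that the dissipation of $V_{k-1}$ cancels the It\^o
correction of $V^k$. Doob's inequality is then applied to $V_N$, whose initial
value is estimated through the recursion.

Exponentially long times are known under other hypotheses. Large deviation theory
gives them for autonomous equations with non-degenerate noise \cite[Ch.~4]{FW},
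and for equations uniformly close to these \cite{AV}. For a contracting drift,
Liu, Jafarpour and Chen \cite{LJC} combine a martingale estimate on short time
windows with a union bound.

The methods closest to ours come from finite-time stability theory. Kushner
\cite[Ch.~III]{Kushner} estimated exit probabilities by means of nonnegative
functions on which the generator is bounded above by a constant. Steinhardt and
Tedrake \cite{ST} applied this estimate to exponential functions, finding the
exponent by semidefinite programming. In discrete time, exponentiating a function
with negative drift is the basis of Hajek's hitting time bounds \cite{Hajek}. We
take both ideas, the constant upper bound and the exponential, from these works.

In this note we show that the single function $e^{V/\mu}$ proves Sultanov's
theorem in full, for all $N$ at once. The point is the factor $1/\mu$. On this
scale the whole It\^o correction is a bounded multiple of the function itself, so
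there is no coefficient to adjust. In particular, we avoid both the cancellations
of \cite{Sultanov} and the balancing of noise against dissipation that is needed
on the usual large deviation scale $1/\mu^2$. The proof, given in
Section~\ref{S2}, uses only It\^o's formula. Sections~\ref{S3} and~\ref{S4} are
supplements: they determine the largest range of $T(\mu)$ guaranteed by
\eqref{LF} and treat an equilibrium for which \eqref{LF} fails.

\section{Stability on polynomially long time intervals}\label{S2}

Write $\sigma=\{\sigma_{ij}\}=GG^\ast/2$. For $h>0$, the class $\mathcal A_h$
consists of those matrices $G$ as above for which all $|\sigma_{ij}|\leq h$ in
$\mathcal D$. The generator of \eqref{SDE} is
\[
  \mathcal L=\partial_t+\sum_{k=1}^n f_k\,\partial_k
  +\mu^2\sum_{i,j=1}^n\sigma_{ij}\,\partial_i\partial_j .
\]
If $W\in\mathcal C^{2,1}$ and $s$ is a bounded stopping time with
$|\y(t)|\leq r_0$ for $t\leq s$, then
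\begin{equation}\label{Ito}
  \EE\,W(\y(s),s)=W(\y_0,0)+\EE\int_0^s\mathcal LW(\y(t),t)\,dt .
\end{equation}
This identity (Dynkin's formula) is the expectation of It\^o's formula
\cite[\S4.2]{Oksendal}. The stochastic integral has mean zero because its
integrand is bounded up to time $s$.

\begin{Th}[Sultanov]\label{Th1}
Let \eqref{LF} hold, and let $N\in\mathbb N$, $h>0$, $0<\varkappa<1$. Then the
equilibrium of \eqref{ODE} is strongly stable in probability on
$[0;\mu^{-2N+\varkappa}]$, uniformly for $G\in\mathcal A_h$.
\end{Th}

\begin{proof}
We may assume $\varepsilon\leq r_0$ and $\mu\leq1$. Put $W=e^{V/\mu}$ and
$K=n^2h\,(C+Br_0^2)$. By the chain rule and \eqref{LF}, in $\mathcal D$ we have
\begin{equation}\label{Key}
\begin{split}
  \mathcal LW&=\Big[\frac{\dot V}{\mu}+\sum_{i,j=1}^n\sigma_{ij}
     \big(\mu\,\partial_i\partial_jV+\partial_iV\,\partial_jV\big)\Big]e^{V/\mu}\\
  &\leq\Big[K-\gamma\frac V\mu\Big]e^{V/\mu}\leq Ke^{K/\gamma}=:Q.
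\end{split}
\end{equation}
The last step holds because the bracket is at most $K$, and is negative when
$V/\mu>K/\gamma$.

Let $|\y_0|<\delta:=\varepsilon/\sqrt{2A}$. Then $V(\y_0,0)\leq\varepsilon^2/2$,
and $|\y_0|<\varepsilon$ since $A\geq1$. Let
$\tau=\inf\{t\geq0:|\y(t)|=\varepsilon\}$ and $s=\min\{\tau,T\}$, where
$0<T<\infty$. The function $W$ is positive, and
$W(\y(s),s)\geq e^{\varepsilon^2/\mu}$ on the event $\{\tau\leq T\}$. Hence
\eqref{Ito} and \eqref{Key} give
\[
  e^{\varepsilon^2/\mu}\,\PP(\tau\leq T)\leq\EE\,W(\y(s),s)
  \leq e^{\varepsilon^2/(2\mu)}+QT,
\]
and therefore
\begin{equation}\label{Bound}
  \PP\Big(\sup_{0\leq t\leq T}|\y(t)|\geq\varepsilon\Big)=\PP(\tau\leq T)
  \leq(1+QT)\,e^{-\varepsilon^2/(2\mu)}.
\end{equation}
The right-hand side does not depend on $\y_0$ or on $G\in\mathcal A_h$. For
$T=\mu^{-2N+\varkappa}$ it tends to zero as $\mu\to0$, so it is at most $\nu$ for
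all $\mu$ below some $\Delta>0$.
\end{proof}

\begin{Rem}
Estimate \eqref{Bound} gives more than the theorem asserts. The radius $\delta$
is independent of $\nu$, $N$, $\varkappa$ and $h$, and on every polynomially long
interval the exit probability is exponentially small in $1/\mu$.
\end{Rem}

\begin{Rem}\label{R2}
The proof does not depend on $V$ being quadratic. Keep the inequality
$\dot V\leq-\gamma V$, but replace the first line of \eqref{LF} by the following
conditions: $V\geq0$ in $\mathcal D$, $V(0,0)=0$, the first and second space
derivatives of $V$ are bounded in $\mathcal D$, and
\[
  v(\varepsilon):=\inf\{V(\x,t):|\x|=\varepsilon,\ t\geq0\}>0,
  \qquad 0<\varepsilon\leq r_0 .
\]
Then \eqref{Key} holds with another constant $K$. Choose $0<\delta<\varepsilon$
so that $V(\x,0)\leq v(\varepsilon)/2$ for $|\x|<\delta$. We obtain \eqref{Bound}
with $v(\varepsilon)$ in place of $\varepsilon^2$, and Theorem~\ref{Th1} remains
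valid.
\end{Rem}

\section{Stability on longer time intervals}\label{S3}

Passing to the large deviation scale in the exponent lengthens the time interval.
The price is one more step, in which the gradient term is absorbed into the
dissipation by a choice of coefficient.

\begin{Th}\label{Th2}
Let \eqref{LF} hold, let $h>0$, and let $T(\mu)\geq1$ satisfy
$\mu^2\ln T(\mu)\to0$ as $\mu\to0$. Then the equilibrium of \eqref{ODE} is
strongly stable in probability on $[0;T(\mu)]$, uniformly for
$G\in\mathcal A_h$.
\end{Th}

\begin{proof}
Put $\theta=\gamma/(2n^2hB)$, $u=\theta V/\mu^2$ and $W=e^u$. By \eqref{LF} we
have $|\partial_iV\,\partial_jV|\leq BV$ in $\mathcal D$, so there
\[
\begin{split}
  \mathcal LW&=\Big[\frac{\theta\dot V}{\mu^2}+\sum_{i,j=1}^n\sigma_{ij}
   \Big(\theta\,\partial_i\partial_jV
   +\frac{\theta^2}{\mu^2}\,\partial_iV\,\partial_jV\Big)\Big]e^u\\
  &\leq\big[-\gamma u+\theta n^2h\,(C+Bu)\big]e^u
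   =\frac\gamma2\Big[\frac CB-u\Big]e^u
   \leq\frac{\gamma C}{2B}\,e^{C/B}=:Q_1 .
\end{split}
\]
The derivation of \eqref{Bound} now applies with $\theta/\mu^2$ in place of
$1/\mu$ and $Q_1$ in place of $Q$. For $\varepsilon\leq r_0$ and
$|\y_0|<\varepsilon/\sqrt{2A}$ it yields
\[
  \PP\Big(\sup_{0\leq t\leq T(\mu)}|\y(t)|\geq\varepsilon\Big)
  \leq\big(1+Q_1T(\mu)\big)\,e^{-\theta\varepsilon^2/(2\mu^2)} .
\]
Since $\ln T(\mu)=o(\mu^{-2})$, the right-hand side tends to zero as $\mu\to0$.
\end{proof}

\section{Examples}\label{S4}

1. The condition on $T(\mu)$ in Theorem~\ref{Th2} cannot be relaxed. This is to
be expected from \cite[Ch.~4]{FW}, and it can be checked directly for the
Ornstein--Uhlenbeck equation
\[
  dy(t)=-y\,dt+\mu\,dw(t).
\]
Here $V=x^2$ satisfies \eqref{LF} and $G\equiv1$ belongs to $\mathcal A_{1/2}$.
At integer times,
\[
  y(k+1)=e^{-1}y(k)+\mu b\,\xi_k,\qquad b=\sqrt{(1-e^{-2})/2},
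\]
with independent standard normal variables $\xi_k$. By the symmetry of $\xi_k$,
the probability that $|y(k+1)|\geq\varepsilon$, conditional on the path up to
time $k$, is at least
\[
  p=\PP\Big(\xi_0\geq\frac{\varepsilon}{\mu b}\Big)
  \geq\frac1{\sqrt{2\pi}}
  \exp\Big(-\frac12\Big(1+\frac{\varepsilon}{\mu b}\Big)^2\Big).
\]
Thus $\PP(\sup_{0\leq t\leq T}|y(t)|<\varepsilon)\leq e^{-p\lfloor T\rfloor}$
for every $y_0$. Suppose that $\mu^2\ln T(\mu)\geq c>0$ along a sequence
$\mu\to0$, and take $\varepsilon^2<2b^2c$. Then
$p\lfloor T(\mu)\rfloor\to\infty$ along this sequence. The exit probability tends
to one, and stability on $[0;T(\mu)]$ fails.

\medskip

2. The proof of Theorem~\ref{Th1} also covers some equilibria that are not
exponentially stable. Take
\[
  dy(t)=-\frac{y^3}{1+y^2}\,dt+\mu\,G(y,t)\,dw(t).
\]
Nonzero solutions of the unperturbed equation satisfy
$\frac{d}{dt}x^{-2}=2/(1+x^2)\leq2$, so $x(t)^2\geq(x(0)^{-2}+2t)^{-1}$.
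Conditions \eqref{LF} would force small solutions to decay exponentially, so no
function satisfies them. However, the smooth function $V(x)=e^{-1/x^2}$,
$V(0)=0$, has
\[
  \dot V=-\frac{2V}{1+x^2}\leq-V,\qquad |x|\leq1,
\]
and meets the conditions of Remark~\ref{R2} with $r_0=\gamma=1$. Consequently,
for all $N\in\mathbb N$, $h>0$ and $0<\varkappa<1$, the equilibrium is strongly
stable in probability on $[0;\mu^{-2N+\varkappa}]$, uniformly for
$G\in\mathcal A_h$.

\end{document}
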